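# SUPPORT COLLAPSE AND STICKY LIMITS IN NOISE-MATCHED PNP FOR SPARSE PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Score-based Plug-and-Play (PnP) methods add Gaussian noise to the denoiser input so that it resembles the training data. For smooth priors, matching the injected level $\rho_k$ to the denoising level $\sigma_k$ is expected to produce Langevin dynamics, which suggests a tradeoff between alignment and convergence. We ask what matching does when the prior charges sets of several dimensions, as sparse priors do. For annealed primal-dual PnP with spike-and-slab priors, we show that matched noise is a critical point, and that the iteration is governed by the sequence $\varepsilon_k=(\sigma_k/\sqrt{2\log(1/\sigma_k)})^{1+\sigma_k^2/\rho_k^2}$. Under a confinement condition, the iterates converge almost surely if and only if $\sum_k\varepsilon_k<\infty$. The limit is then zero, whatever the measurements. We also determine the limiting distribution. Exact matching removes every coefficient, while any fixed relative excess of noise removes all sparsity. In an explicit window between these regimes, the iterates converge to a sticky Langevin diffusion and sample a spike-and-slab posterior with computable odds.

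## 1 INTRODUCTION

Plug-and-Play methods reconstruct a signal by alternating a measurement update with a denoiser (Venkatakrishnan et al., 2013). Score-based models supply a denoiser at every noise level $\sigma$, so the level can be annealed to zero. These denoisers are trained on noisy data, and it is therefore common to add fresh noise of amplitude $\rho$ before each call (Renaud et al., 2024).

Anonymous (2027) studies the choice of $\rho$ in a primal-dual PnP algorithm. For a smooth prior on $\mathbb R^d$ or on one affine subspace, square-summable injected noise gives convergence to the Maximum a Posteriori (MAP) stationary set. Matched noise, $\rho_k=\sigma_k$, instead aligns the denoiser input with the training kernel. A comparison of local coefficients with Langevin dynamics then suggests that the iterates keep moving. This is called the geometry-convergence tradeoff.

Many signal models have no single dimension. A sparse prior charges nested subspaces, and reconstruction must decide which one contains the signal. This raises a question that does not arise for smooth priors. *When the noise is aligned, which dimension does the iteration select?*

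We answer this question for spike-and-slab priors. The answer depends on differences between $\rho_k$ and $\sigma_k$ that are too small to affect asymptotic alignment.

### 1.1 Contributions

- **A sharp test for convergence.** An explicit series decides whether the iterates can remain bounded, and bounded iterates converge to zero. The test allows nonconvex, nonsmooth data terms. With matched noise, the series is $\sum_k\sigma_k^2/\log(1/\sigma_k)$, which can be finite even though $\sum_k\sigma_k^2=\infty$.
- **The limiting distribution.** For smooth confining problems, we prove convergence in law in all three regimes: collapse to zero, loss of all spikes, and a critical regime with a sticky diffusion limit.
- **A calibrated noise schedule.** We compute the stickiness exactly. This gives aligned schedules that multiply the spike weights by any prescribed factor.

## 2 BACKGROUND AND RELATED WORK

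### 2.1 Inverse Problems with Sparse Priors

Let $A:\mathbb R^d\to\mathbb R^m$ be linear, and let $h(Ax)$ be the data term, with the observation absorbed into $h$. The algorithm of Anonymous (2027), with its stepsize coupling, is

$$
\begin{aligned}
z^{k+1}&=\operatorname{prox}_{h/\gamma}(Ax^k+w^k/\gamma), & w^{k+1}&=w^k+\gamma(Ax^k-z^{k+1}),\\
v^{k+1}&=x^k-(\sigma_k^2/\lambda)A^\top w^{k+1}, & x^{k+1}&=D_{\sigma_k}(v^{k+1}+\rho_kn^k).
\end{aligned}\tag{1}
$$

The initial state is deterministic, the $n^k$ are independent standard Gaussian vectors, and $D_\sigma(u)=\mathbb E[X\mid X+\sigma n=u]$ with $X\sim p_0$. We consider the priors

$$
p_0(dx)\propto e^{-g(x)}\mu_1(dx),\qquad \mu_\theta(dx)=\bigotimes_{i=1}^d\big(dx_i+\theta a_i\delta_0(dx_i)\big),\qquad a_i>0. \tag{2}
$$

The function $g$ need not be convex or separable. Bernoulli-Gaussian priors are included, and sparsity in another orthonormal basis is covered by changing $A$.

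Anonymous (2027) measures alignment by $J_k=D_{\rm KL}(\mathcal N(s^k,\sigma_k^2I)\,\|\,\mathcal N(v^{k+1},\rho_k^2I))$, where $s^k\in\operatorname{supp}p_0$. The prior (2) has full support, so the best choice of $s^k$ gives

$$
J_k=\tfrac d2(q_k-1-\log q_k),\qquad q_k=\sigma_k^2/\rho_k^2. \tag{3}
$$

### 2.2 Related Work

**Annealed PnP.** Pesme et al. (2025) recover proximal steps from annealed denoisers for log-concave priors. Park et al. (2026) obtain stationarity under annealing when the smoothed gradients converge. Hurault (2026) allows compactly supported priors, but keeps a positive noise floor and requires square-summable injected noise in the proximal scheme. Our results concern vanishing $\sigma_k$, with $\rho_k$ of the same order.

**Sparse diffusion priors.** Leong & Traonmilin (2025) prove recovery for a deterministic scheme with mixtures on subspaces of equal dimension. Lee et al. (2026) give polynomial-time guarantees for annealed Langevin sampling with a Bernoulli-Gaussian prior. Their steps are small relative to the smoothing variance, so they resolve the smoothed spike. In (1), a single step is as wide as the spike, and this produces the effects studied here. Table 1 compares the settings.

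**Sticky processes.** Sticky Brownian motion is a classical limit of random walks delayed at zero (Amir, 1991). Its stochastic equation is studied by Engelbert & Peskir (2014). Bierkens et al. (2023) and Shardlow (2026) build stickiness into sparse samplers, and Schreck et al. (2016) combine thresholding with a Metropolis correction. Iteration (1) has no holding clock or acceptance step. Its stickiness arises from rare Gaussian exceedances and has to be computed.

Table 1: Closely related results.

| Work | Prior | Injected noise | Conclusion |
|---|---|---|---|
| Leong & Traonmilin (2025) | Equal-dimensional subspaces | None | Recovery |
| Hurault (2026), proximal scheme | Compact support | Square summable | Stationarity at a noise floor |
| Lee et al. (2026) | Bernoulli-Gaussian | $\rho\ll\sigma$ | Recovery and sampling |
| Anonymous (2027) | Smooth, on one affine subspace | Square summable | MAP stationarity |
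| This work | Spike-and-slab (2) | $\rho\asymp\sigma$ | Convergence test and limit law |

## 3 PROPOSED APPROACH

We first reduce the denoiser to a scalar thresholding rule. We then compute how often a coordinate escapes from zero.

### 3.1 Denoising as Thresholding

Let $L=\sqrt{2\log(1/\sigma)}$. For small $\sigma$, define $\eta_\sigma$ coordinatewise by

$$
\eta_\sigma(u)_i=\frac{u_i}{1+\exp\big((\ell_i^2-u_i^2)/(2\sigma^2)\big)},\qquad \ell_i^2=2\sigma^2\log\frac{a_i}{\sqrt{2\pi}\,\sigma}. \tag{4}
$$

This is a smooth version of hard thresholding at $\ell_i\sim\sigma L$.

**Proposition 1.** *If $g$ has an $L_g$-Lipschitz gradient, then as $\sigma\to0$,*

$$
\sup_{u\in\mathbb R^d}\big\|D_\sigma(u)-\eta_\sigma(\operatorname{prox}_{\sigma^2g}(u))\big\|=O(\sigma^3L^3).
$$

*Proof.* See Appendix B. □

This is the sparse counterpart of Proposition 2 of Anonymous (2027).

### 3.2 Capture and Release

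With $q=\sigma^2/\rho^2$, define the *release rate*

$$
\varepsilon=(\sigma/L)^{1+q}. \tag{5}
$$

Fix a coordinate and drop its index. In units of $\rho$, the threshold is $N=\ell/\rho$ and the thresholding map is $T(\zeta)=\eta_\sigma(\rho\zeta)/\rho$. For $n\sim\mathcal N(0,1)$ and a cutoff $r_0\in[N^{-3},1]$, set

$$
\mathcal Tf(\xi)=\mathbb E\big[f(T(\xi+n)-N);\,T(\xi+n)>r_0\big],\qquad
\mathcal Kf(y)=\mathbb E\big[f(y+n);\,y+n>0\big]. \tag{6}
$$

**Proposition 2.** *Let $f$ be positive, nondecreasing and Lipschitz, with $f(y)\le Ce^{\alpha y}$ for some $\alpha>0$. Let $\sigma\to0$ and $q\to q_*\in(0,\infty)$. Uniformly in $r_0$, in $y\in\mathbb R$ and in $|\xi|\le2N^{-2}$,*

$$
\mathcal Tf(N+y)=\mathcal Kf(y)+o(1)e^{-\alpha|y|}, \tag{7}
$$

$$
\rho\,\mathcal Tf(\xi)=(c_a+o(1))\,\varepsilon\int_0^\infty f(-t)\,t^{q_*-1}dt, \tag{8}
$$

*where $c_a=q_*^{-q_*/2}(2\pi)^{(q_*-1)/2}a^{-q_*}$.*

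*Proof.* See Appendix C. □

By (7), an active coordinate behaves like a Gaussian random walk killed at the threshold. Equation (8) measures its release from zero. One iteration represents time $\sigma^2$, so the ratio $\sigma^2/\varepsilon$ measures how strongly zero holds a coordinate.

## 4 THEORETICAL RESULTS

Write $L_k$ and $\varepsilon_k$ for the values at $(\sigma_k,\rho_k)$. They are defined for all large $k$, and only these indices matter. Set $V=g+\lambda^{-1}h\circ A$.

### 4.1 Support Collapse

**Assumption 1.** *The prior is a probability measure of the form (2), and $g$ has an $L_g$-Lipschitz gradient. The function $h$ is finite and $\beta$-weakly convex, $\gamma>2\beta$, and $\lambda>0$.*

**Assumption 2.** *The sequences $(\sigma_k)$ and $(\rho_k)$ are positive, deterministic and eventually nonincreasing. They satisfy $\sigma_k=O(\sigma_{k+1})$, $\sum_k\sigma_k^2=\infty$, and $\sum_k\sigma_k^p<\infty$ for some $p>2$. Moreover,*

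$$
\rho_k/\sigma_k\to\kappa\in(0,\infty),\qquad \sigma_k^2/\varepsilon_k\to\theta\in[0,\infty].
$$

**Assumption 3.** *The functions $g$ and $h$ are $C^2$ with bounded Hessians, and $\langle x,\nabla V(x)\rangle\ge c\|x\|^2-C$ for some $c,C>0$.*

Assumption 3 holds for a Bernoulli-Gaussian prior with any linear Gaussian measurement model. For a fixed ratio $\rho_k=\kappa\sigma_k$, the limit $\theta$ exists automatically. It is $\infty$ when $\kappa\le1$ and $0$ when $\kappa>1$. In general, $0<\theta<\infty$ forces $\kappa=1$.

**Theorem 1.** *Suppose Assumptions 1–2 hold.*

*(i) If $\sum_k\varepsilon_k<\infty$, then almost surely either $x^k\to0$ or $\|x^k\|+\|w^k\|\to\infty$. If Assumption 3 also holds, then $x^k\to0$ almost surely.*

*(ii) If $\sum_k\varepsilon_k=\infty$, then $\sup_k\|x^k\|=\infty$ almost surely.*

*Proof.* See Appendix D. □

**Remark 1.** The test involves neither the measurements nor the weights $a_i$. Adding spikes of arbitrarily small total mass to a smooth prior is enough to cause collapse.

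### 4.2 Sticky Langevin Limit

Consider the system

$$
dX_t^i=\mathbf 1_{\{X_t^i\ne0\}}\big(-\partial_iV(X_t)\,dt+\kappa\,dB_t^i\big),\qquad
\int_0^t\mathbf 1_{\{X_s^i=0\}}ds=\theta a_i\Lambda_t^i. \tag{9}
$$

Here $B$ is a standard Brownian motion, and $\Lambda_t^i=|X_t^i|-|X_0^i|-\int_0^t\operatorname{sgn}(X_s^i)\,dX_s^i$ is the local time at zero, with $\operatorname{sgn}0=0$. For $\theta=\infty$, the second equation means $\Lambda^i=0$.

**Theorem 2.** *Under Assumptions 1–3, $x^k$ converges in law to the probability measure*

$$
\pi\propto e^{-2V/\kappa^2}\mu_\theta\quad\text{if }\theta<\infty,\qquad\qquad \pi=\delta_0\quad\text{if }\theta=\infty. \tag{10}
$$

*If step $k$ is assigned duration $\sigma_k^2$, the path $(x^k)_{k\ge j}$ converges in law on bounded time intervals, as $j\to\infty$, to the stationary solution of (9).*

*Proof.* See Appendix F. □

**Corollary 1.** *Suppose Assumptions 1 and 3 hold, and $(\sigma_k)$ is as in Assumption 2. Fix $\theta\in(0,\infty)$, take $\lambda=2$, and for large $k$ set*

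$$
\rho_k^2=\sigma_k^2\,\frac{\log(L_k/\sigma_k)}{\log\big(\theta/(\sigma_kL_k)\big)}. \tag{11}
$$

*Then $J_k\to0$, and $x^k$ converges in law to the posterior with likelihood $e^{-h(Ax)}$ and prior $e^{-2g}\mu_\theta$.*

*Proof.* Equation (11) gives $\varepsilon_k=\sigma_k^2/\theta$ and $\kappa=1$. It makes $\rho$ an increasing function of small $\sigma$, since $d\log\rho/d\log\sigma\to1$. Apply (3) and Theorem 2. □

**The geometry-convergence tradeoff.** For the priors (2), alignment is compatible with almost sure convergence. The limit is the only atom of the posterior, and it carries no information about the data. Alignment also fails to determine the limit law. Indeed, $0<\theta<\infty$ corresponds to

$$
\frac{\rho_k^2}{\sigma_k^2}=1+\frac{\log\big(2\log(1/\sigma_k)\big)-\log\theta+o(1)}{\log(1/\sigma_k)}. \tag{12}
$$

All these schedules have $J_k\to0$. As $\theta$ varies, the expected support size under $\pi$ takes every value in $(0,d)$.

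## 5 EXAMPLES

Table 2 applies the theorems. Its first row uses the annealing rate of Appendix E of Anonymous (2027), here combined with matched noise. Its last row is the usual Langevin scaling, whose limit is the posterior with every spike deleted.

Table 2: Behavior of (1) under Assumptions 1–3.

| $\sigma_k^2$ | $\rho_k$ | Limit law | Almost sure behavior |
|---|---|---|---|
| $1/(k\log k)$ | $\sigma_k$ | $\delta_0$ | $x^k\to0$ |
| $1/k$ | $\sigma_k$ | $\delta_0$ | Unbounded |
| $1/k$ | $\kappa\sigma_k$, with $\kappa<1$ | $\delta_0$ | $x^k\to0$ |
| Any | (11), with $\lambda=2$ | $\propto e^{-h\circ A-2g}\mu_\theta$ | Unbounded |
| Any | $\sqrt2\,\sigma_k$, with $\lambda=1$ | $\propto e^{-h\circ A-g}dx$ | Unbounded |

To obtain the exact posterior for the Bernoulli-Gaussian prior $e^{-\|x\|^2/(2s^2)}\mu_1$, apply Corollary 1 with $\theta=1$ and $g(x)=\|x\|^2/(4s^2)$.

## 6 CONCLUSIONS

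For spike-and-slab priors, matched noise lies at the boundary between losing every coefficient and losing every spike. One release rate determines both almost sure convergence and the limiting spike weights, and a vanishing relative correction to the injected noise gives a nondegenerate sparse posterior. The results are asymptotic and use the exact denoiser. They give no bound on the time to collapse, and make no claim about short runs with learned scores.

## A NOTATION

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $(s)_+=\max\{s,0\}$. The field $\mathcal F_k$ is generated by $n^0,\dots,n^{k-1}$, and $\mathbb E_k$ and $\operatorname{Var}_k$ are conditional on it. The variables $x^k$, $w^{k+1}$ and $v^{k+1}$ are $\mathcal F_k$-measurable.

Positive constants $c,C$ may change between lines. These constants and all $o(1)$ factors are deterministic and uniform in the current state, subject to any stated bound on the drift. Estimates hold from a sufficiently large deterministic index onward.

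## B PROOF OF PROPOSITION 1

Let $Q_u$ be the probability measure proportional to $e^{-\|x-u\|^2/(2\sigma^2)}\mu_1(dx)$. Its coordinates are independent mixtures of $\mathcal N(u_i,\sigma^2)$ and $\delta_0$. The odds of the atom are $e^{(\ell_i^2-u_i^2)/(2\sigma^2)}$, so the mean of $Q_u$ is $\eta_\sigma(u)$. Bounding the weight of the atom by the minimum of one and these odds gives

$$
\mathbb E_{Q_u}e^{(x_i-u_i)^2/(\sigma L)^2}\le(1-2/L^2)^{-1/2}+e^{\ell_i^2/(\sigma L)^2}\le C.
$$

The Jacobian of $\eta_\sigma$ is $\sigma^{-2}\operatorname{Cov}_{Q_u}(x)$. Together with (4), this yields

$$
|\eta_\sigma(u)_i|\le|u_i|,\qquad \|\eta_\sigma(u)-u\|\le C\sigma L,\qquad \operatorname{Lip}(\eta_\sigma)\le CL^2. \tag{13}
$$

Let $\bar u=\operatorname{prox}_{\sigma^2g}(u)$, so that $u=\bar u+\sigma^2\nabla g(\bar u)$. The posterior at input $u$ is proportional to $e^{-\mathcal R}Q_{\bar u}$, where

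$$
\mathcal R(x)=g(x)-g(\bar u)-\langle\nabla g(\bar u),x-\bar u\rangle,\qquad |\mathcal R(x)|\le\tfrac{L_g}2\|x-\bar u\|^2.
$$

Therefore

$$
D_\sigma(u)-\eta_\sigma(\bar u)=\frac{\mathbb E_{Q_{\bar u}}[(x-\eta_\sigma(\bar u))(e^{-\mathcal R}-1)]}{\mathbb E_{Q_{\bar u}}e^{-\mathcal R}}.
$$

For small $\sigma$, Jensen's inequality bounds the denominator below by $1/2$. The exponential moment bound and $|e^{-\mathcal R}-1|\le|\mathcal R|e^{|\mathcal R|}$ show that the numerator is $O(\sigma^3L^3)$. □

We now absorb this error into a predictable drift. Set $e_k=\sigma_k^{1/2}(1+\|n^{k-1}\|)$. Since $\sum_k\mathbb Ee_k^{2p}<\infty$, we have $e_k\to0$ almost surely.

**Lemma B.1.** *Under Assumptions 1–2, there are $\mathcal F_k$-measurable vectors $\hat x^k,b^k$ such that*

$$
\hat x^{k+1}=\eta_{\sigma_k}(\hat x^k-\sigma_k^2b^k+\rho_kn^k), \tag{14}
$$

$$
\|x^k-\hat x^k\|\le\sigma_k^2e_k,\qquad
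\|b^k-\lambda^{-1}A^\top w^{k+1}-\nabla g(\hat x^k)\|\le e_k+L_g\sigma_k^2\|b^k\|. \tag{15}
$$

*Proof.* Put $\bar v=\operatorname{prox}_{\sigma_k^2g}(v^{k+1})$. Define $\hat x^{k+1}=\eta_{\sigma_k}(\bar v+\rho_kn^k)$ and $b^k=(\hat x^k-\bar v)/\sigma_k^2$, which gives (14). The proximal map is 2-Lipschitz, so its optimality condition implies

$$
\|\operatorname{prox}_{\sigma_k^2g}(v^{k+1}+\rho_kn^k)-\bar v-\rho_kn^k\|\le2L_g\sigma_k^2\rho_k\|n^k\|.
$$

Proposition 1 and (13) give $\|x^{k+1}-\hat x^{k+1}\|\le C\sigma_k^3L_k^3(1+\|n^k\|)\le\sigma_{k+1}^2e_{k+1}$. The second bound follows from

$$
b^k=\sigma_k^{-2}(\hat x^k-x^k)+\lambda^{-1}A^\top w^{k+1}+\nabla g(\hat x^k-\sigma_k^2b^k).\qquad\square
$$

## C PROOF OF PROPOSITION 2

Write $s=(\zeta^2-N^2)/(2q)$. Then $T(\zeta)=\zeta/(1+e^{-s})$ and $\phi(\zeta)=\phi(N)e^{-qs}$.

**Proof of (7).** Set

$$
\Delta(z)=f(T(N+z)-N)\mathbf 1_{\{T(N+z)>r_0\}}-f(z)\mathbf 1_{\{z>0\}}.
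$$

For $z<-1$, we have $T(N+z)\le Ne^{-(N-1/2)/q}<r_0$, so $\Delta(z)=0$. For $-1\le z\le0$, we have $T(N+z)\le N/2$, so $|\Delta(z)|\le Ce^{-\alpha N/2}$. For $z>0$, we have $T(N+z)>N/2>r_0$, and

$$
|\Delta(z)|\le\min\{f(z),\,C(N+z)e^{-Nz/q}\}.
$$

Splitting at $z=N^{-1/2}$ shows that $\int|\Delta(z)|e^{\alpha|z|}dz\to0$. The error in (7) is $\int\Delta(z)\phi(z-y)dz$, and $\phi(z-y)\le Ce^{\alpha|z|}e^{-\alpha|y|}$. This proves (7).

**Proof of (8).** We have

$$
\mathcal Tf(\xi)=\int_{\{T(\zeta)>r_0\}}\phi(\zeta)e^{\zeta\xi-\xi^2/2}f(T(\zeta)-N)\,d\zeta.
$$

On $\zeta<N$, the condition $T(\zeta)>N^{-3}$ forces $\zeta>0$ and $e^s>N^{-4}$. Also $T(\zeta)\le N/2$. This part is at most $C\phi(N)N^{4q+1}e^{-\alpha N/2}=o(\phi(N)N^{-1-q})$.

On $\zeta\ge N$, substitute $t=Ne^{-s}$. Since $d\zeta=q\,ds/\zeta$, this part equals

$$
\frac{q\,\phi(N)}{N^{1+q}}\int_0^N\frac N\zeta\,e^{\zeta\xi-\xi^2/2}\,f\Big(\zeta-N-\frac{\zeta t}{N+t}\Big)\,t^{q-1}dt.
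$$

Here $0\le\zeta-N\le(q/N)\log(N/t)$ and $\zeta t/(N+t)\ge t/2$. Along any admissible sequence of values of $\xi$, the integrand tends to $f(-t)t^{q_*-1}$. It is bounded by

$$
Ce^{-\alpha t/2}(N/t)^{(1+\alpha)q/N}t^{q-1}\le Ce^{-\alpha t/2}\big(t^{q_*/2-1}+t^{q_*}\big),
$$

so dominated convergence applies. Finally,

$$
\rho=\sigma/\sqrt q,\qquad N\sim\sqrt q\,L,\qquad \phi(N)=(2\pi)^{-1/2}(\sqrt{2\pi}\,\sigma/a)^q.
$$

These give $\rho q\phi(N)N^{-1-q}=(c_a+o(1))\varepsilon$. □

## D PROOF OF THEOREM 1

We use perturbed test functions, in the sense of Kushner (1984), to derive a discrete Tanaka formula. The first is the classical harmonic function of the killed walk (Spitzer, 1957). The second controls errors near the threshold. Exponentials of these functions then give both parts of the theorem.

**Lemma D.1.** *There are $\alpha\in(0,1/2]$, $c_0\in\mathbb R$ and a positive, smooth, nondecreasing function $G$ such that $\mathcal KG=G$, $\int_{-\infty}^0G=1/2$, and*

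$$
|G(y)-(y+c_0)\mathbf 1_{\{y>0\}}|+|G'(y)-\mathbf 1_{\{y>0\}}|\le Ce^{-\alpha|y|}. \tag{16}
$$

*The function $U$ equal to $e^{\alpha y}$ for $y\le0$ and to $2-e^{-\alpha y}$ for $y\ge0$ satisfies*

$$
\mathcal KU(y)\le U(y)-ce^{-\alpha|y|}. \tag{17}
$$

*Proof.* Let $G(y)$ be the expected position of a standard Gaussian random walk, started at zero, at the first positive time it exceeds $y$. Conditioning on the first step gives $G=\mathcal KG$. For $y\ge0$, Wald's identity shows that $G$ is the mean ladder height times the renewal function of the ascending ladder heights.

The ladder height has a density. It also has Gaussian tails, because $\mathbb P(n>s+t\mid n>s)\le2\Phi(-t)$ for $s,t\ge0$. By Stone (1965), the renewal function of a positive law with a density and an exponential moment equals $y/\text{mean}+\text{constant}+O(e^{-\alpha y})$ for some $\alpha>0$. We may take $\alpha\le1/2$. Thus $G(y)=y+c_0+O(e^{-\alpha y})$ for $y\ge0$. The identities $G=\phi*(G\mathbf 1_{(0,\infty)})$ and $G'=\phi'*(G\mathbf 1_{(0,\infty)})$ give (16), smoothness, positivity and monotonicity.

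Integrating $G=\mathcal KG$ over $(-\infty,R)$ gives

$$
\int_{-\infty}^0G=\int_0^\infty G(R+s)\Phi(-s)\,ds-\int_0^RG(R-s)\Phi(-s)\,ds.
$$

As $R\to\infty$, the right side tends to $\int_0^\infty2s\Phi(-s)ds=1/2$.

For $y\le0$, log-concavity gives $\mathcal KU(y)<2\Phi(y)\le e^{\sqrt{2/\pi}\,y}$. Hence $\mathcal KU/U$ is continuous and below one on $(-\infty,0]$, and tends to zero at $-\infty$. This proves (17) there. For $y\ge0$, pairing $n$ with $-n$ gives

$$
e^{\alpha y}(2-\mathcal KU(y))\ge\mathbb E[\cosh(\alpha n);|n|<y]+\mathbb E[1+\tfrac12e^{-\alpha|n|};|n|\ge y]\ge1+c.\qquad\square
$$

Fix a coordinate of (14), and denote its entries by $x_k,b_k,n_k$. Let $\ell_k$ be its threshold, $N_k=\ell_k/\rho_k$, and $y_k=|x_k|/\rho_k-N_k$. Define

$$
I_k^\pm=\mathbf 1_{\{\pm x_k>\rho_kN_k^{-2}\}},\qquad I_k=I_k^++I_k^-,\qquad I_k^0=1-I_k,
$$

$$
G_k^\pm=\rho_kG(y_k)I_k^\pm,\qquad U_k=\rho_kU(y_k)I_k,\qquad \omega_k=\rho_ke^{-\alpha|y_k|}I_k.
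$$

Then $G_k^\pm=(\pm x_k)_++O(\ell_k)$ and $0\le U_k\le2\rho_k$. The sequence $\nu_k=|\rho_{k+1}-\rho_k|+|\ell_{k+1}-\ell_k|$ is summable by eventual monotonicity.

With $q_*=\kappa^{-2}$, set $c_*=c_a\int_0^\infty G(-t)t^{q_*-1}dt>0$. By Lemma D.1, $c_*=1/(2a)$ when $\kappa=1$.

**Lemma D.2.** *Define $r_k^\pm$ by*

$$
G_{k+1}^\pm-G_k^\pm=\pm I_k^\pm(\rho_kn_k-\sigma_k^2b_k)+c_*\varepsilon_kI_k^0+r_k^\pm. \tag{18}
$$

*For each fixed $\bar b$, on $\{|b_k|\le\bar b\}$,*

$$
|\mathbb E_kr_k^\pm|\le o(1)(\omega_k+\varepsilon_kI_k^0)+C\nu_k, \tag{19}
$$

$$
\operatorname{Var}_kr_k^\pm\le o(1)(\sigma_k^2+\omega_k)+C\nu_k^2, \tag{20}
$$

$$
\mathbb E_kU_{k+1}-U_k\le-c\,\omega_k+C\varepsilon_kI_k^0+C\nu_k. \tag{21}
$$

*Proof.* For $f\in\{G,U\}$, both $f'(y)$ and $f(y)-yf'(y)$ are bounded. Thus $\rho f((|x|-\ell)/\rho)$ is Lipschitz in $(\rho,\ell)$, uniformly in $x$. At a cost $O(\nu_k)$, we may use $(\rho_k,\ell_k)$ in $G_{k+1}^\pm$ and $U_{k+1}$, leaving their indicators unchanged. These indicators correspond to $r_0=\rho_{k+1}N_{k+1}^{-2}/\rho_k$, which lies in $[N_k^{-3},1]$ by Assumption 2.

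Drop the index from the parameters and put $\xi=(x_k-\sigma^2b_k)/\rho$. Since $T$ is odd,

$$
\mathbb E_kG_{k+1}^\pm=\rho\mathcal TG(\pm\xi)+O(\nu_k),\qquad
\mathbb E_kU_{k+1}=\rho\mathcal TU(\xi)+\rho\mathcal TU(-\xi)+O(\nu_k).
$$

If $I_k^0=1$, then $|\xi|\le2N^{-2}$, and (8) gives (19) and (21).

Suppose $I_k^+=1$, the other case being symmetric. Since $e^N=\sigma^{-o(1)}$,

$$
I_k=1,\ |x_k|\le2\ell\quad\Longrightarrow\quad \omega_k\ge\rho e^{-\alpha N}\quad\Longrightarrow\quad\sigma^2+\ell^2=o(\omega_k). \tag{22}
$$

We have $\xi>0$ and $\xi-N=y_k-\sigma^2b_k/\rho$. Equations (7), (16) and (17) give

$$
\rho\mathcal TG(\xi)=G_k^+-\sigma^2b_k\mathbf 1_{\{y_k>0\}}+o(\omega_k),\qquad \rho\mathcal TU(\xi)\le U_k-c\,\omega_k.
$$

By (22), the indicator can be removed. For the opposite side, $\mathcal Kf(-\xi-N)\le Ce^{-(\xi+N)^2/2}$ and $\xi+N\ge\max\{N,|\xi-N|\}$. Hence (7) gives $\rho\mathcal Tf(-\xi)=o(\omega_k)$. This proves (19) and (21).

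For (20), we distinguish three cases. If $I_k^0=1$, then

$$
G_{k+1}^\pm\le C\rho(1+|n_k|)\mathbf 1_{\{|n_k|\ge N-2\}}+C\nu_k,
$$

which suffices. If $I_k=1$ and $|x_k|\le2\ell$, the variance is $O(\ell^2+\nu_k^2)$, and (22) applies. If $|x_k|>2\ell$, we claim that

$$
\mathbb E_k|G_{k+1}^\pm-G_k^\pm\mp I_k^\pm\rho n_k|^2+\mathbb E_k|U_{k+1}-U_k|^2\le o(\sigma^2)+C\nu_k^2. \tag{23}
$$

On $|n_k|\le N/2$, the input $\zeta=\xi+n_k$ has the sign of $x_k$, and $|\zeta|\ge3N/2-1$. There $T(\zeta)=\zeta+o(1)$, and the relevant arguments satisfy $G(y)=y+c_0+o(1)$ and $U(y)=2+o(1)$. On $|n_k|>N/2$, both differences are $O(\rho(N+|n_k|)+\nu_k)$ by (13). The Gaussian tail bound proves (23). □

**Lemma D.3.** *For each $\bar b$ there are $\delta,K>0$ such that $W_k^\pm=\pm(G_k^++G_k^-)-\delta U_k$ and $Z_k^\pm=e^{KW_k^\pm}$ satisfy, on $\{|b_k|\le\bar b\}$,*

$$
\mathbb E_kW_{k+1}^+-W_k^+\ge c(\omega_k+\varepsilon_kI_k^0)-\bar b\sigma_k^2I_k-C\nu_k, \tag{24}
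$$

$$
\mathbb E_kZ_{k+1}^+\ge Z_k^+(1+\sigma_k^2I_k+c\,\varepsilon_kI_k^0-C\nu_k), \tag{25}
$$

$$
\mathbb E_kZ_{k+1}^-\ge Z_k^--C(\varepsilon_k+\nu_k). \tag{26}
$$

*Moreover, $W_k^\pm=\pm|x_k|+O(\ell_k)$ and $Z_k^-\le1$. The same $\delta,K$ can be used for all coordinates.*

*Proof.* For small $\delta$, (18), (19) and (21) give (24). They give the same bound for $W^-$, with $c\varepsilon_kI_k^0$ replaced by $-C\varepsilon_kI_k^0$.

Apply $e^s\ge1+s+(s)_+^2/2$ to $s=K(W_{k+1}^\pm-W_k^\pm)$. If $I_k=0$, the linear term suffices. If $|x_k|>2\ell_k$, then (23) gives

$$
\mathbb E_k(W_{k+1}^\pm-W_k^\pm)_+^2\ge\rho_k^2/5-C\nu_k^2.
$$

We choose $K$ so large that $K^2\rho_k^2/10\ge(K\bar b+1)\sigma_k^2$. In the remaining case, (22) gives $Kc\,\omega_k\ge(K\bar b+1)\sigma_k^2$ for large $k$. This proves (25) and (26). The remaining bounds follow from the definitions. □

We also need a dual bound, taken from the proof of Lemma D.1 of Anonymous (2027). For each $R$ there is $C_R$ such that

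$$
\|x^k\|\le R\quad\Longrightarrow\quad\|w^{k+1}\|\le\max\{\|w^k\|,C_R\}. \tag{27}
$$

To see this, put $u=Ax^k-z^{k+1}$ and note that $w^{k+1}\in\partial h(z^{k+1})$. Weak convexity and local boundedness of $\partial h$ give $\langle w^{k+1},u\rangle\le M_R\|u\|+\beta\|u\|^2$. Hence

$$
\|w^{k+1}\|^2-\|w^k\|^2\le2\gamma M_R\|u\|-\gamma(\gamma-2\beta)\|u\|^2.
$$

If the dual norm increases, then $u$, and therefore $z^{k+1}$ and $w^{k+1}$, are bounded in terms of $R$.

*Proof of Theorem 1.* Let $\mathcal B=\{\sup_k\|x^k\|<\infty\}$. By (15) and (27), $\hat x^k$ and $b^k$ are almost surely bounded on $\mathcal B$. For each integer $\bar b$, choose a large deterministic $j$ and set

$$
S=\min\{k\ge j:\|\hat x^k\|+\|b^k\|>\bar b\}.
$$

The countably many events $\{S=\infty\}$ cover $\mathcal B$ up to a null set.

**Bounded trajectories.** Fix a coordinate and work on $\{S>j\}$. By (13), $Z_{k\wedge S}^+\le C\exp(K\sup_l\rho_l|n_l|)$. This bound is integrable, because

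$$
\mathbb E[e^{K\rho_l|n_l|};\,\rho_l|n_l|>1]=O(\sigma_l^p).
$$

Before $S$, the variables $Z_k^+$ are bounded above and away from zero. Summing (25) and taking expectations gives

$$
\sum_k(\sigma_k^2I_k+\varepsilon_kI_k^0)<\infty\qquad\text{almost surely on }\{S=\infty\}.
$$

If $\sum_k\varepsilon_k=\infty$, then $\sum_k\min\{\sigma_k^2,\varepsilon_k\}=\infty$, since $\sigma_k^2/\varepsilon_k$ has a limit in $[0,\infty]$. Thus $\mathbb P(\mathcal B)=0$, which proves (ii).

Suppose now that $\sum_k\varepsilon_k<\infty$. By (26), $Z_{k\wedge S}^-+C\sum_{l=j}^{k-1}(\varepsilon_l+\nu_l)$ is a bounded submartingale, so $Z_{k\wedge S}^-$ converges. On $\{S=\infty\}$, we have $I_k=0$ infinitely often, and $Z_k^-=1$ at those indices. The limit is therefore one, and $x_k\to0$. Hence $x^k\to0$ almost surely on $\mathcal B$.

**Returning trajectories are bounded.** Fix $R$ and a large $j$, and suppose $\|x^j\|+\|w^j\|\le R$ and $e_j\le1$. Let

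$$
S'=\min\{k\ge j:\|\hat x^k\|_\infty>R+3\ \text{ or }\ e_k>1\}.
$$

By (15) and (27), $\|b^k\|\le\bar b(R)$ before $S'$. Apply Lemma D.3 to each coordinate $i$, and define

$$
\Psi_k=\prod_{i=1}^d\big(Z_k^{-,i}-e^{-K(R+2)}\big)_+\in[0,1].
$$

The coordinates of $\hat x^{k+1}$ are independent given $\mathcal F_k$. Jensen's inequality and (26) therefore give $\mathbb E_k\Psi_{k+1}\ge\Psi_k-C(\varepsilon_k+\nu_k)$ before $S'$. We have

$$
\Psi_j\ge c_R:=\big(e^{-K(R+1)}-e^{-K(R+2)}\big)^d,
$$

while $\Psi_k=0$ when $\|\hat x^k\|_\infty>R+3$. Optional stopping yields

$$
\mathbb P(\mathcal B\mid\mathcal F_j)\ge c_R-C\sum_{k\ge j}(\varepsilon_k+\nu_k)-\mathbb P\Big(\sup_{k>j}e_k>1\Big)\ge c_R/2.
$$

By Lévy's zero-one law, the left side tends to $\mathbf 1_{\mathcal B}$. Thus $\mathcal B$ occurs almost surely on $\{\liminf_k(\|x^k\|+\|w^k\|)<\infty\}$. Under Assumption 3, this event has probability one by Proposition 3 below and Fatou's lemma. This proves (i). □

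## E MOMENT BOUNDS FOR THE ITERATES

Here and in Appendix F, we condition on $\mathcal F_{k_0}$ for a large fixed $k_0$. This loses nothing, since the conclusions of both theorems are preserved by averaging. Set $t_k=\sum_{l<k}\sigma_l^2$. For fixed $\bar t$, the *window at $j$* runs from $j$ to the first index $k$ with $t_k-t_j>\bar t$.

**Proposition 3.** *Under Assumptions 1–3, $\sup_k\mathbb E(\|x^k\|^2+\|w^k\|^2)<\infty$. There is a constant $C_{\bar t}$ such that $\mathbb E\|\hat x^S\|^2\le C_{\bar t}$ for every large $j$ and every stopping time $S$ in the window at $j$. Over this window, $\max_k\|b^k\|$ is tight, and $\max_k\|b^k-\nabla V(\hat x^k)\|\to0$ in probability as $j\to\infty$.*

*Proof.* Set $\chi_k=\|w^{k+1}-\nabla h(Ax^k)\|$. Let $H$ be the average Hessian of $h$ between $Ax^k$ and $z^{k+1}$. Its spectrum lies in a fixed interval $[-\beta,L_h]$. Since $w^{k+1}=\nabla h(z^{k+1})$,

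$$
(\gamma I+H)(w^{k+1}-\nabla h(Ax^k))=H(w^k-\nabla h(Ax^k)).
$$

The norm of $(\gamma I+H)^{-1}H$ is at most $\varrho=\max\{\beta/(\gamma-\beta),L_h/(\gamma+L_h)\}<1$. Hence $\chi_{k+1}\le\varrho\chi_k+C\|x^{k+1}-x^k\|$.

Equations (13) and (14) give $\|\hat x^{k+1}-\hat x^k\|\le e_{k+1}+\sigma_k^2\|b^k\|$. Combining these bounds with (15), we obtain, for some $\varrho'<1$,

$$
\|b^k-\nabla V(\hat x^k)\|\le C(\chi_k+e_k+\sigma_k^2\|\hat x^k\|), \tag{28}
$$

$$
\chi_{k+1}\le\varrho'\chi_k+C(e_k+e_{k+1}+\sigma_k^2\|\hat x^k\|). \tag{29}
$$

By (13), (28) and Assumption 3,

$$
\mathbb E_k\|\hat x^{k+1}\|^2\le\|\hat x^k-\sigma_k^2b^k\|^2+d\rho_k^2\le(1-c\sigma_k^2)\|\hat x^k\|^2+C\sigma_k^2(1+\chi_k^2+e_k^2).
$$

Set $Y_k=\|\hat x^k\|^2+\sigma_k\chi_k^2$. Squaring (29), and using Young's inequality and $e_k^2\ge\sigma_k$, gives

$$
\mathbb E_kY_{k+1}\le(1-c\sigma_k^2)Y_k+C\sigma_ke_k^2. \tag{30}
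$$

The last term has mean $O(\sigma_k^2)$, so $\sup_k\mathbb EY_k<\infty$. Taking $L^2$ norms in (29) then gives $\mathbb E\chi_k^2\to0$, and the first assertion follows.

Optional stopping in (30) gives the second assertion, and hence tightness of $\max_k\|\hat x^k\|$ over the window. Iterating (29) within the window shows that $\max_k\chi_k\to0$ in probability. Equation (28) completes the proof. □

## F PROOF OF THEOREM 2

We first show that (9) is well posed and ergodic. We then identify it as the limit of the iterates.

**Lemma F.1.** *Under Assumptions 2–3, system (9) has a weak solution, unique in law, for each initial distribution. Its semigroup satisfies $\|P_n(x,\cdot)-\pi\|_{\rm TV}\le C(1+\|x\|^2)e^{-cn}$ for integers $n\ge1$.*

*Proof.* First let $V=0$. We use the standard time-change argument (cf. Engelbert & Peskir, 2014). The coordinates are orthogonal continuous local martingales. By Knight's theorem, $X_t^i=\tilde B^i(\langle X^i\rangle_t)$ for Brownian motions $\tilde B^i$ that start at $X_0^i$ and are independent given $X_0$.

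If $\theta<\infty$, the clock $u=\langle X^i\rangle_t$ is the unique solution of

$$
t=\kappa^{-2}u+\theta a_i\Lambda_u(\tilde B^i).
$$

For $\theta=0$, this gives scaled Brownian motion. For $0<\theta<\infty$, we have $\kappa=1$, and it gives sticky Brownian motion with speed measure proportional to $dx+\theta a_i\delta_0$. If $\theta=\infty$, the clock cannot pass the first zero of $\tilde B^i$, since the local time becomes positive immediately afterward. The coordinate is then absorbed at zero.

In every case this construction gives a solution and determines its law $\mathbb Q_x$. The coordinates are independent under $\mathbb Q_x$, and the process is reversible for $\mu_\theta$ when $\theta<\infty$.

For general $V$, apply Girsanov's theorem up to the exit time from a ball. It determines the stopped law uniquely. By Itô's formula, the density process with respect to $\mathbb Q_x$ is

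$$
\exp\bigg(\frac{V(X_0)-V(X_t)}{\kappa^2}+\frac12\int_0^t\sum_i\mathbf 1_{\{X_s^i\ne0\}}\Big(\partial_i^2V-\frac{(\partial_iV)^2}{\kappa^2}\Big)(X_s)\,ds\bigg). \tag{31}
$$

Under the new law, the drift of $\|X_t\|^2$ is at most $-c\|X_t\|^2+C$. There is therefore no explosion, and (31) defines the unique global solution. It is Markov because (31) is multiplicative, and

$$
\mathbb E_x\|X_1\|^2\le e^{-c}\|x\|^2+C.
$$

The product of (31) and $e^{-2V(X_0)/\kappa^2}$ is invariant under time reversal. Thus $e^{-2V/\kappa^2}\mu_\theta$ is invariant when $\theta<\infty$, and it is finite by Assumption 3. When $\theta=\infty$, $\delta_0$ is invariant.

We next find a common minorant of $P_1(x,\cdot)$ for $x$ in any given ball. For $\theta>0$, the probabilities $\mathbb Q_x(X_1=0)$ are bounded below on the ball. This is immediate for absorbed Brownian motion. For sticky Brownian motion, it follows from positivity and continuity of the transition density with respect to the speed measure (Itô & McKean, 1965, §4.11). At least half of this lower bound remains if we also require the path to stay in a sufficiently large ball. On such paths (31) is bounded below, so $P_1(x,\cdot)\ge c\,\delta_0$.

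For $\theta=0$, (31) shows that $P_1$ dominates a multiple of the Brownian kernel killed outside a larger ball. That kernel dominates a multiple of Lebesgue measure on the smaller ball.

Harris' theorem (Hairer & Mattingly, 2011) states that a geometric drift bound, together with minorization on a sufficiently large sublevel set, gives a unique invariant law and geometric convergence weighted by the drift function. Applying it to $\|x\|^2$ proves the lemma. □

**Lemma F.2.** *Under Assumptions 1–3, let $X_t^{(j)}=\hat x^k$ for $t_k-t_j\le t<t_{k+1}-t_j$. If $\hat x^j$ converges in law along a subsequence, then along it $X^{(j)}$ converges in law, on each $[0,\bar t]$, to the solution of (9) with that initial law.*

*Proof.* Fix a coordinate. Stop at the end of the window or when $\|b^k\|>\bar b$, whichever comes first, and call this time $S$. Summing (24) and using Proposition 3 gives

$$
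\mathbb E\sum_{j\le k<S}(\omega_k+\varepsilon_kI_k^0)\le C.
$$

By (19), (20) and Doob's inequality, the stopped partial sums of $r_k^\pm$ tend to zero uniformly in probability. Tightness of $\max_k\|b^k\|$ removes the stopping.

With sums over the steps from $j$ completed by time $t$, define

$$
M_t^\pm=\sum I_k^\pm\rho_kn_k,\qquad \Gamma_t^\pm=\sum I_k^\pm\sigma_k^2,\qquad \Xi_t=2c_*\sum\varepsilon_kI_k^0.
$$

Suppressing $j$, equation (18) and Proposition 3 give, uniformly on $[0,\bar t]$,

$$
(\pm X_t^i)_+=(\pm X_0^i)_+\pm M_t^\pm\mp\int_0^t\partial_iV(X_{s-})\,d\Gamma_s^\pm+\tfrac12\Xi_t+o_{\mathbb P}(1). \tag{32}
$$

At grid times, $\mathbb E|M_t^\pm-M_s^\pm|^4\le C|t-s|^2$ and $0\le\Gamma_t^\pm-\Gamma_s^\pm\le t-s$. These processes are therefore tight, with continuous limit points. Subtracting the two equations in (32) gives the same property for $X^i$. Adding them gives it for $\Xi$.

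Take a joint limit over all coordinates, realized with almost sure uniform convergence, and keep the same notation. The fourth-moment bounds allow the martingale identities to pass to the limit. The $2d$ processes $M^{i,\pm}$ are thus orthogonal continuous martingales in the filtration of the limit, with brackets $\kappa^2\Gamma^{i,\pm}$. For each coordinate,

$$
dX^i=d(M^++M^-)-\partial_iV(X)\,d(\Gamma^++\Gamma^-).
$$

The derivatives $\dot\Gamma^\pm$ are nonnegative and have sum at most one. Uniform convergence gives $\dot\Gamma^\pm=1$ almost everywhere on $\{\pm X^i>0\}$. The occupation formula gives $\int\mathbf 1_{\{X^i=0\}}d\langle X^i\rangle=0$, so both derivatives vanish almost everywhere on $\{X^i=0\}$. Hence $\dot\Gamma^\pm=\mathbf 1_{\{\pm X^i>0\}}$. Martingale representation on an enlarged space gives the first equation of (9).

It also follows that

$$
\operatorname{sgn}(X^i)\,dX^i=d(M^+-M^-)-\partial_iV(X)\,d(\Gamma^+-\Gamma^-).
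$$

Adding the two limits of (32) therefore identifies $\Xi=\Lambda^i$. We have shown that

$$
\sum\sigma_k^2I_k^0\to\int_0^t\mathbf 1_{\{X_s^i=0\}}ds,\qquad 2c_*\sum\varepsilon_kI_k^0\to\Lambda_t^i.
$$

Now use $\sigma_k^2/\varepsilon_k\to\theta$. If $\theta=0$, the first limit vanishes. If $\theta=\infty$, the second vanishes. Otherwise $\kappa=1$ and $2c_*=1/a_i$, so the first limit equals $\theta a_i\Lambda_t^i$. This is the second equation of (9), and uniqueness in Lemma F.1 completes the proof. □

*Proof of Theorem 2.* The laws of $\hat x^k$ are tight by Proposition 3. Let $\pi'$ be their limit along a subsequence $(k_l)$, and fix an integer $n\ge1$. Since $t_k\to\infty$ and $\sigma_k\to0$, we can choose $j_l\to\infty$ with $t_{k_l}-t_{j_l}\to n$.

Along a further subsequence, $\hat x^{j_l}$ converges in law to some $\pi''$, whose second moment is bounded independently of $n$. Lemma F.2 gives $\pi'=\pi''P_n$. Lemma F.1 then gives $\|\pi'-\pi\|_{\rm TV}\le Ce^{-cn}$. Since $n$ is arbitrary, $\pi'=\pi$.

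Thus $\hat x^k$ converges in law to $\pi$, and Lemma F.2 gives convergence of the paths. By (15), $\sup_{k\ge j}\|x^k-\hat x^k\|\to0$ almost surely, so both conclusions hold for $x^k$. □
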